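# Learning the distribution of edge weights in overlapping weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted degree-corrected mixed membership (WDCMM) model prescribes the mean of a weighted network and leaves the distribution of the weights free. We determine, up to logarithmic factors, how accurately this distribution can be learned from one network on $n$ nodes. We assume a fixed number of communities, fully observed weights, and a well-conditioned mean matrix with degree parameters of constant order.

For additive noise with exponential tails, under a non-lattice condition that holds for continuously distributed degree parameters, the minimax rate is $n^{-3/4}$ in Lévy distance and $n^{-1}$ in Wasserstein distance. No smoothness is needed. A $\beta$-Hölder noise density can be estimated in $L^1$ as well as if the mean matrix were known exactly when $\beta\le 1/2$ or $\beta\ge 3/2$. The Lévy and Wasserstein rates both fall to $n^{-1/2}$ for multiplicative noise, and also for additive noise with at least two communities and no non-lattice condition. We also find the pointwise rate for general families with four moments and Hölder dependence on the mean, of order at most two. The estimator for rough additive noise takes exponential time. The others take polynomial time.

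**Keywords:** overlapping weighted networks, edge weight distribution, minimax rate, degree heterogeneity

## 1 Introduction

Statistical community detection explains a network through a few latent groups. The stochastic blockmodel [1] gives each node one group. Its degree-corrected version [2] lets nodes differ in activity, and mixed membership models [3, 4] let groups overlap. In these models an edge is Bernoulli, so its mean determines its law.

For weighted networks the law is a separate unknown. It governs the best possible clustering error [5] and the best transformation of the weights before spectral embedding [6]. Qing [7] introduced the WDCMM model, which constrains only the mean, and studied spectral estimation of its memberships. That paper leaves open how to find the distribution that generated the weights. There are about $n^2$ weights, which suggests accuracy $1/n$. However, their means can generally be estimated only to accuracy $n^{-1/2}$, and residuals are blurred at that scale.

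In regression, smooth error laws can be estimated from residuals [8, 9], and many fitted parameters bias the residual process [10]. Related biases are known for factor models [11] and for the distribution of estimated effects [12]. The closest works on matrices are those of Montanari, Ruan and Yan [13] and Shah and Song [14], who estimate a regular noise density as a step toward denoising. Compton and Schramm [15] adapt to irregular, shape-constrained noise in linear regression, where the target is the coefficient vector. To our knowledge, minimax rates for the noise law itself were not known in network or low-rank models. Our contributions are as follows.

- For additive noise with exponential tails and non-lattice node parameters, we obtain the rates $n^{-3/4}$ in Lévy distance and $n^{-1}$ in Wasserstein distance. The law may have jumps, atoms or a singular part. The matching Lévy lower bound applies even to testing normality.
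- We obtain the rates for distribution functions and densities at every Hölder smoothness. Density estimation has four regimes.
- We show that degree heterogeneity is what makes the faster rates possible, and that it does not help against multiplicative noise.
- We obtain the pointwise rate for general families, including discrete ones, under a fourth moment bound and Hölder dependence on the mean of order at most two.

Section 2 states the model, and Section 3 gives the algorithms. Section 4 presents the minimax rates. Section 5 treats general families, and Section 6 concludes. The appendices contain the proofs.

## 2 The model and its edge weight distribution

| Symbol | Meaning |
|---|---|
| $M'$, $M^+$, $\Vert M\Vert$ | transpose, pseudoinverse, Euclidean or operator norm |
| $\phi$, $\phi_s$ | densities of $N(0,1)$ and $N(0,s^2)$ |
| $f_t$, $q_t$ | the translates $f(\cdot-t)$, $q(\cdot-t)$ |
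| $h(p,q)$ | Hellinger distance $\Vert\sqrt p-\sqrt q\Vert_2$ |
| $d_\infty$, $d_W$ | Kolmogorov and Wasserstein distances: the $L^\infty$ and $L^1$ distances between distribution functions |
| $d_L(G,H)$ | Lévy distance: least $\epsilon$ with $G(x-\epsilon)-\epsilon\le H(x)\le G(x+\epsilon)+\epsilon$ for all $x$ |
| whp | with probability $1-o(1)$, uniformly over the class |
| $\tilde O$ | order up to a power of $\log n$ |

*Table 1. Main symbols.*

Let $\Pi$ be an $n\times K$ matrix whose rows are probability vectors, with a pure node in each community. Let $P$ be symmetric and nonsingular with unit diagonal, and let $\Theta=\mathrm{diag}(\theta)$ be positive. Under WDCMM the observed weights $A_{ij}=A_{ji}$, $i<j$, are independent, and
$$\mathbb E A_{ij}=\Omega_{ij}=x_i'Px_j,\qquad x_i=\theta_i\,\Pi(i,:)'.$$
The number $K$ is fixed and known. Until Section 5 we consider two mechanisms, with $W_{ij}$ i.i.d. from an unknown law $G$.

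- **(A) Additive:** $A_{ij}=\Omega_{ij}+W_{ij}$, with $\mathbb EW=0$.
- **(M) Multiplicative:** $A_{ij}=\Omega_{ij}e^{W_{ij}}$, with $\mathbb Ee^W=1$, $\mathbb Ee^{4W}\le B$ and $\min\Omega_{ij}\ge1/\kappa$.

The class $\mathcal G$ consists of all such laws with $\mathbb Ee^{|W|/B}\le B$. The subclass $\mathcal G_0$ has densities $g\le B$. For $\beta>0$, the subclass $\mathcal G_\beta\subset\mathcal G_0$ has densities with Hölder norm of order $\beta$ at most $B$. When one of two laws is in $\mathcal G_0$,
$$d_L\le d_\infty\le(1+B)d_L.\tag{1}$$

The constants $\kappa$ and $B$ are fixed, and the lower bounds require them to be sufficiently large. Constants $c,C$ depend only on fixed parameters, and $n$ is large.

**Condition 1.** All $\theta_i$ and all singular values of $P$ lie in $[1/\kappa,\kappa]$, and $\lambda_K(\Pi'\Pi)\ge n/\kappa$.

**Definition 1.** A matrix with rows $v_j\in\mathbb R^K$ is *$(c,M)$-spread* if
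$$\big|\operatorname{avg}_j e^{\mathrm i w'v_j}\big|\le1-c\min(1,\|w\|^2)\qquad\text{whenever }\|w\|\le M.$$

**Condition 2.** $\Theta\Pi$ is $(1/\kappa,n^6)$-spread.

Condition 1 is the regularity condition of [7] with signal of constant order. Condition 2 is an empirical form of Cramér's non-lattice condition. It fails when all $\theta_i$ are equal. By the next lemma, it holds whp for the random degrees used in the simulations of [7].

**Lemma 1.** (i) Suppose that $\lambda_K(\Pi'\Pi)\ge n/\kappa$ and that the $\theta_i$ are independent, with densities on $[0,\kappa]$ bounded by $\kappa$. Then $\Theta\Pi$ is $(c,n^6)$-spread whp.

(ii) Under Conditions 1 and 2, keep each node independently with probability $1/4$. For some $c_1=c_1(K,\kappa)>0$, whp the kept rows of $\Theta\Pi$ are $(4c_1,n^6)$-spread and those of $\Theta\Pi P$ are $(4c_1,n^4)$-spread.

We address three questions.

- **Q(1)** How accurately can $G$ be learned without smoothness?
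- **Q(2)** When is the rate the same as if $\Omega$ were known?
- **Q(3)** What is possible when the weights are neither additive nor multiplicative?

## 3 Algorithms

In the oracle case $\Omega$ is known, and the residuals form a sample from $G$. If $\Omega$ is estimated from other edges, the residuals have average law $G*\nu$, where $\nu$ is the empirical law of the estimation errors. This convolution damages the fine features of $G$. But a strong fine feature also carries precise information about $\Omega$. Our first algorithm ignores this information, and our second uses it.

Both algorithms assign the nodes independently and uniformly to four sets $I_1,J_1,I_2,J_2$. Residuals are taken on $I_2\times J_2$, as in bi-cross-validation [16].

**Algorithm 1 (SR, spectral residuals).**

1. Let $\hat M$ be the best rank-$K$ approximation of $A(I_1,J_1)$. On $I_2\times J_2$, set $\hat\Omega_{ij}=A(i,J_1)\hat M^+A(I_1,j)$.
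2. Under (A), form $r_{ij}=A_{ij}-\hat\Omega_{ij}$ and subtract $\operatorname{avg}r$. Under (M), form $r_{ij}=\log(A_{ij}/\hat\Omega_{ij})$ and subtract $\log\operatorname{avg}e^{r}$. Return the empirical law $\hat G$ of the resulting numbers.

The second algorithm uses a known selection rule.

**Lemma 2** (Birgé [17]; Baraud and Birgé [18]). Let $Y_e$ be independent with arbitrary densities $p^{e}$, and let $\mathcal Q$ be a finite set of tuples of densities. There is a rule, depending only on $Y$ and $\mathcal Q$, that selects $\hat q\in\mathcal Q$ so that, for every $t\ge1$, with probability at least $1-e^{-t}$,
$$\sum_e h^2(p^e,\hat q^e)\le C\Big(\min_{q\in\mathcal Q}\sum_e h^2(p^e,q^e)+\log|\mathcal Q|+t\Big).$$
Here $C$ is absolute.

Fix $s=n^{-\gamma}$ with $1\le\gamma<2$, and call $n^{-5}\mathbb Z$ the grid. Let $\mathcal D$ consist of the convolutions of $\phi_s$ with probability measures on $[-n,n]$ that have at most $s^{-1}\log^3n$ atoms, with locations and masses on the grid.

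**Algorithm 2 (HR, Hellinger residuals, for model (A)).**

1. Obtain $Y$ by adding independent $N(0,s^2)$ variables to the weights.
2. Apply Lemma 2 to $Y(I_1,J_1)$ with the candidates $(q(\cdot-a_i'b_j))_{i,j}$. Here $q\in\mathcal D$, the $a_i$ and $b_j$ are grid vectors of norm at most $\kappa^2+1$, and both collections of vectors are $(c_1,n^4)$-spread. Call the selection $(\hat q,\hat y_i,\hat x_j)$.
3. For each $j\in J_2$, select $\hat x_j$ by applying Lemma 2 to $Y(I_1,j)$. The candidates are $(\hat q(\cdot-\hat y_i'b))_{i\in I_1}$, over grid vectors with $\|b\|\le\log n$. For each $i\in I_2$, select $\hat y_i$ from $Y(i,J_1)$ in the same way.
4. Set $\hat\Omega_{ij}=\hat y_i'\hat x_j$ and perform Step 2 of SR. Return $\hat G$ and $\hat q$.

SR takes $O(n^3)$ operations. Step 2 of HR is an exhaustive search and takes exponential time.

## 4 Minimax rates

Our main theorem answers Q(1).

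**Theorem 1.** Consider model (A) under Conditions 1 and 2.

(i) For $G\in\mathcal G$, HR with $s=1/n$ satisfies, whp,
$$d_L(\hat G,G)\le Cn^{-3/4}\log^{9/2}n,\qquad d_W(\hat G,G)\le Cn^{-1}\log^6n.$$

(ii) There are laws $G_n\in\mathcal G_0$ with $d_L(G_n,N(0,1))\ge cn^{-3/4}\log^{-3}n$ for which every test of $G=N(0,1)$ against $G=G_n$ has worst-case error probabilities summing to at least $1-o(1)$. This holds even with $\Pi$ and $P$ fixed at suitable known values.

Say that a problem has *exponent* $\rho$ if two statements hold. Some possibly randomized estimator has loss $\tilde O(n^{-\rho})$ whp. Every estimator has loss at least $n^{-\rho}\log^{-C}n$ with probability at least $c$ at some member of the class.

**Theorem 2.** Under Condition 1, the exponents are those in Table 2. Column II concerns (A) with Condition 2. Column III concerns (M), with or without Condition 2, and also (A) without Condition 2 when $K\ge2$.

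| Loss and class | I: $\Omega$ known | II | III |
|---|---|---|---|
| $d_L$ on $\mathcal G$ | $1$ | $\frac34$ | $\frac12$ |
| $d_W$ on $\mathcal G$ | $1$ | $1$ | $\frac12$ |
| $d_\infty$ on $\mathcal G_\beta$, $\beta\ge0$ | $1$ | $\min\{1,\max(\frac34,\frac{1+\beta}2)\}$ | $\min\{1,\frac{1+\beta}2\}$ |
| $\Vert\hat g-g\Vert_1$ on $\mathcal G_\beta$, $\beta>0$ | $\frac{2\beta}{2\beta+1}$ | $\min\{\frac{2\beta}{2\beta+1},\frac{\max(1,\beta)}2\}$ | $\min\{\frac{2\beta}{2\beta+1},\frac\beta2\}$ |

*Table 2. Minimax exponents.*

SR, followed by kernel smoothing for densities, attains all of Column III. It also attains Column II for $d_\infty$ when $\beta\ge1/2$ and for densities when $\beta\ge1$.

This answers Q(2). The density exponent in Column II equals the oracle exponent for $\beta\le1/2$ and stays at $1/2$ for $1/2\le\beta\le1$. It then equals $\beta/2$ until it rejoins the oracle exponent at $\beta=3/2$.

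**Remark 1.** To see where $3/4$ comes from, add to a smooth density an oscillation of height $a$ and width $n^{-1/2}$. Residuals blur it away. One node can use it to sharpen its own parameter only if $n\cdot a^2n^{-1/2}\gtrsim1$. At this threshold it changes the distribution function by $an^{-1/2}=n^{-3/4}$. In Column III, even a strong periodic feature can be shifted by changing the node parameters. Under (A), Condition 2 prevents this.

**Example 1.** The Normal, Laplace and Logistic families of [7] are additive. Its Exponential, Lognormal, fixed-shape Gamma and Weibull families are multiplicative. In each case $W$ has a Lipschitz density, so SR achieves $d_\infty=\tilde O(1/n)$ without using the parametric form.

**Example 2.** Theorem 1(i) covers uniform noise, bounded integer-valued noise, and Gaussian noise mixed with an atom at zero. The law may also change with $n$.

## 5 General families of distributions

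To answer Q(3), let $A_{ij}\sim F_{\Omega_{ij}}$, where the unknown family is indexed by an interval containing all the means. For $0<\alpha\le2$, let $\mathcal H_\alpha$ contain the families with the following properties: $F_\omega$ has mean $\omega$ and fourth moment at most $B$, and for every $y$ the map $\omega\mapsto F_\omega(y)$ has Hölder norm of order $\alpha$ at most $B$. We estimate $F_{\omega_0}$ at a fixed $\omega_0>0$.

**Condition 3.** Every subinterval of $[\omega_0-1/\kappa,\omega_0+1/\kappa]$ of length $\ell\ge n^{-1/2}$ contains $\Omega_{ij}$ for at least $\ell n^2/\kappa$ pairs $i<j$.

**Theorem 3.** Under Conditions 1 and 3, estimating $F_{\omega_0}$ in $d_\infty$ over $\mathcal H_\alpha$ has exponent
$$\min\Big\{\frac\alpha2,\ \frac{2\alpha}{2\alpha+1}\Big\},$$
and this exponent is attained in polynomial time.

The Poisson, Binomial, Geometric and signed families belong to $\mathcal H_2$ on compact ranges of means. They are therefore learned at rate $\tilde O(n^{-4/5})$.

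## 6 Conclusion

For dense, well-conditioned WDCMM networks, we have found the minimax exponents for learning the weight distribution under additive noise, multiplicative noise and general Hölder families. The cost of not knowing the communities depends on the loss, on the smoothness, and on whether the node parameters avoid lattices.

Three questions remain. We do not know whether $n^{-3/4}$ can be attained in polynomial time. We have not determined the logarithmic factors. Sparse networks and growing $K$ are not covered.

## Appendix A. Upper bounds in Theorems 1 and 2

### A.1 Proof of Lemma 1

For rows of norm at most $\kappa$, let $S$ be their empirical covariance and let $\varphi(w)=\operatorname{avg}_je^{\mathrm iw'x_j}$. Then
$$2(1-|\varphi(w)|^2)=\operatorname{avg}_{j,l}|e^{\mathrm iw'(x_j-x_l)}-1|^2.\tag{2}$$
Thus $1-|\varphi(w)|\asymp w'Sw$ for $\|w\|\le1/\kappa$. In this range, being spread is equivalent to a constant lower bound on $S$.

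In both parts, $S$ is whp within $o(1)$ of a deterministic matrix. Hoeffding's inequality on a $1/n$-net gives the same for $\varphi$, uniformly over $\|w\|\le n^6$. In (ii), these deterministic quantities are the $S$ and $\varphi$ of all $n$ rows. Multiplication by $P$ changes norms by a factor at most $\kappa$, so (ii) follows.

In (i), they are $\mathbb ES$ and $\mathbb E\varphi$. Put $t_j=\Pi(j,:)w$. Bounded densities give $w'(\mathbb ES)w\ge c\operatorname{avg}t_j^2\ge c\|w\|^2$. For $t\ne0$, the probability that $t\theta_j$ is within $\epsilon\min(1,|t|)$ of a given coset of $2\pi\mathbb Z$ is at most $C\epsilon$. Hence $|\mathbb Ee^{\mathrm it\theta_j}|\le1-c\min(1,t^2)$. Finally,
$$\operatorname{avg}\min(1,t_j^2)\ge\frac{\operatorname{avg}t_j^2}{\max(1,\|w\|^2)}\ge\frac{\min(1,\|w\|^2)}{\kappa}.\qquad\blacksquare$$

From now on we condition on the split. All four sets have size of order $n$ whp. Put $y_i=Px_i$. Let $U$ have rows $y_i$, $i\in I_1$, and let $X$ have rows $x_j$, $j\in J_1$. Define $\hat U,\hat X$ from the estimates likewise.

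### A.2 A rigidity lemma

For a real vector or matrix $v$, define
$$[v]^2=\operatorname{avg}_e|e^{\mathrm iv_e}-1|^2,\qquad\langle v\rangle^2=\operatorname{avg}_e\min(1,v_e^2).$$
Both $[\cdot]$ and $\langle\cdot\rangle$ are even, subadditive and at most $\|\cdot\|_\infty$. We write $v-t$ for subtraction of $t$ from every entry. A matrix $X$ is $(c,M)$-spread exactly when
$$[Xw-t]\ge\sqrt{2c}\,\min(1,\|w\|)\quad\text{for all }t\in\mathbb R,\ \|w\|\le M.\tag{3}$$
The next lemma says that a low-rank error which is nearly constant modulo $2\pi$ is nearly zero as a real matrix.

**Lemma 3.** Suppose that all rows of $U,X,\hat U,\hat X$ have norm at most $C_0$, that $X$ is $(c_1,n^6)$-spread, and that $\hat U$ is $(c_1,n^4)$-spread. Put $E=UX'-\hat U\hat X'$. For all $|\xi|\le n^3$ and $t\in\mathbb R$,
$$\langle\xi E\rangle\le C\log n\,\big([\xi E-t]+n^{-2}\big).$$

*Proof.* Write $E_j=Ux_j-\hat U\hat x_j$, $a_j=[\xi E_j-t]$ and $a=[\xi E-t]+n^{-2}$. Let $J=\{j:a_j\le Da\}$ for a large constant $D$. This omits at most a fraction $D^{-2}$ of the indices. Each term in (2) is at most $C\min(1,\|w\|^2)$. Therefore
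$$\chi(w):=\big|\operatorname{avg}_{j\in J}e^{\mathrm iw'x_j}\big|^2\le1-c\min(1,\|w\|^2)\qquad(\|w\|\le n^6).$$

*Step 1: sums of good columns are dense.* Let $T$ be a sum of $r=\lceil C'\log n\rceil$ independent differences $x_j-x_l$, with $j,l$ uniform on $J$. We claim that each $x$ with $\|x\|\le C_0$ is within $n^{-5}$ of a possible value of $T$.

Take a smooth even function $0\le\zeta\le1$, supported in the unit ball and equal to one near zero. Let $\check\zeta(x)=\int\zeta(w)e^{\mathrm iw'x}dw$. Then
$$\mathbb E\,n^{6K}\check\zeta(n^6(T-x))=\int\zeta(w/n^6)\,\chi(w)^r\cos(w'x)\,dw.$$
On $\|w\|\le1/C_0$ the cosine exceeds $1/2$. Since $\chi(w)\ge\max(0,1-C\|w\|^2)$, this region contributes at least $cr^{-K/2}$. The rest contributes at most $Cn^{6K}(1-c)^r\le1/n$ in absolute value when $C'$ is large. If $\|T-x\|>n^{-5}$ always held, the rapid decay of $\check\zeta$ would make the left side $O(1/n)$. This proves the claim.

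Form the same signed sum with $\hat x_j$ in place of $x_j$. The constant $t$ cancels in each difference. For each $\|x\|\le C_0$ we obtain a vector $p(x)$ with
$$\|p(x)\|\le C\log n,\qquad[\xi(Ux-\hat Up(x))]\le b:=Ca\log n.\tag{4}$$
We may assume that $b$ is below a small constant, since otherwise the lemma is trivial.

*Step 2: $p$ is nearly linear along rays.* This is a version of Hyers' stability argument [19]. Fix any column $j$, and put $R(\lambda)=\xi(p(\lambda x_j)-\lambda p(x_j))$ for $0\le\lambda\le1$. For $\lambda+\lambda'\le1$, (4) gives
$$[\hat U(R(\lambda+\lambda')-R(\lambda)-R(\lambda'))]\le3b.$$
The vector multiplying $\hat U$ has norm at most $n^4$. By (3), its norm is therefore at most $\epsilon:=Cb$.

Let $\bar R=\sup\|R(\lambda)\|<\infty$. For $\lambda\le1/2$ we get $2\|R(\lambda)\|\le\bar R+\epsilon$. Since $R(1)=0$, for $\lambda>1/2$ we get $\|R(\lambda)\|\le\|R(1-\lambda)\|+\epsilon$. Hence $\bar R\le3\epsilon$.

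*Step 3: removing the periodicity.* Put $v=\xi(Ux_j-\hat Up(x_j))$. Step 2 and (4) give $[\lambda v]\le Cb$ for every $\lambda\in[0,1]$. The inequality
$$\int_0^1|e^{\mathrm i\lambda z}-1|^2d\lambda=2\Big(1-\frac{\sin z}z\Big)\ge\frac14\min(1,z^2)$$
yields $\langle v\rangle\le Cb$. Also $\xi E_j-v=\xi\hat U(p(x_j)-\hat x_j)$ and $[\xi E_j-v-t]\le a_j+b$. If $a_j$ is below a small constant, (3) gives $\|\xi E_j-v\|_\infty\le C(a_j+b)$. Thus $\langle\xi E_j\rangle\le C(a_j+b)$, which is trivial for larger $a_j$. Square and average over $j$. ∎

### A.3 Accuracy of HR

**Lemma 4.** Consider (A) under Conditions 1 and 2, with $G\in\mathcal G$. Put
$$f=G*\phi_s,\qquad\eta=\frac{\log^3n}{n\sqrt s},\qquad\delta=\max_{I_2\times J_2}|\hat\Omega_{ij}-\Omega_{ij}|.$$
Then whp $h(\hat q,f)\le C\eta$, $\delta\le C\eta$, and $h(f,f_t)\le C\eta$ for all $|t|\le2\delta$.

*Proof. Step 1: a spectral measure.* By Plancherel's theorem applied to $\sqrt f$, there is a probability measure $\mu$ with
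$$h^2(f,f_t)=\int|e^{\mathrm i\xi t}-1|^2\mu(d\xi).$$
The Fisher information of $f$ is at most $s^{-2}$, so $\int\xi^2d\mu\le1/(4s^2)$. In particular, $\mu(|\xi|>n^3)\le n^{-2}$.

Define $\psi(t)^2=\int\min(1,\xi^2t^2)\,d\mu$. The function $\psi$ is subadditive and nondecreasing in $|t|$. It satisfies
$$h(f,f_t)\le2\psi(t)\le|t|/s,\qquad\psi(\lambda t)\le\lambda\psi(t)\quad(\lambda\ge1).$$
Since $f$ has bounded variance, $h(f,f_C)\ge1$ for some $C$. Hence $\psi(t)\ge c\min(1,|t|)$.

Call $t$ *negligible* if $\psi(t)=O(\eta)$. Negligible numbers are $O(\eta)$. Bounded linear combinations of a fixed number of them are negligible. For the last two assertions it suffices to show that $\delta$ is negligible.

*Step 2: the first selection.* We first find $q\in\mathcal D$ with $\|q-f\|_1\le Cn^{-2}$, using moment matching as in [20]. Move the mass of $G$ outside $[-2B\log n,2B\log n]$, which is at most $B/n^2$, to zero. Cut this interval into cells of length at most $s$, and put $k=\lceil\log n\rceil$. By Carathéodory's theorem, the measure on each cell can be replaced by at most $k+1$ atoms with the same moments of orders $0,\dots,k-1$.

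Since $\|\phi^{(k)}\|_1\le\sqrt{k!}$, Taylor's formula bounds the resulting $L^1$ change in the convolution by $2/\sqrt{k!}\le n^{-2}$. Rounding locations and masses to the grid costs $O(n^{-2})$. This gives $q$.

By Lemma 1 and (3), the grid roundings of $U$ and $X$ are $(c_1,n^4)$-spread. So one candidate has squared Hellinger error $O(n^{-2})$ on every edge. The logarithm of the number of candidates is $O(s^{-1}\log^4n)$. With $E=UX'-\hat U\hat X'$, Lemma 2 gives, whp,
$$\operatorname{avg}_{I_1\times J_1}h^2(f_{E_{ij}},\hat q)\le C\eta^2/\log^2n.\tag{5}$$
Let $t$ be an entry of $E$ minimizing $h(f_t,\hat q)$. By the triangle inequality,
$$\int[\xi E-\xi t]^2d\mu=\operatorname{avg}h^2(f_{E_{ij}},f_t)\le C\eta^2/\log^2n.$$
Apply Lemma 3 at each $|\xi|\le n^3$ and integrate:
$$\operatorname{avg}\psi(E_{ij})^2=\int\langle\xi E\rangle^2d\mu\le C\eta^2.\tag{6}$$
Together, (5) and (6) give $h(\hat q,f)\le C\eta$.

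*Step 3: matching coordinates.* By (6), all but an arbitrarily small constant fraction of the columns satisfy $\operatorname{avg}_i\psi(E_{ij})^2\le C\eta^2$. The second moment matrix of the corresponding $x_j$ is still at least $cI$. Choose $K$ of them successively, each at distance at least a constant from the span of the previous ones. They form a basis $x_{j_1},\dots,x_{j_K}$ with bounded inverse.

Choose a basis $y_{i_1},\dots,y_{i_K}$ in the same way, among the rows with $\operatorname{avg}_j\psi(E_{ij})^2\le C\eta^2$ and $\max_k\psi(E_{ij_k})\le C\eta$. Define bounded linear maps by $\Gamma x_{j_k}=\hat x_{j_k}$ and $\Lambda y_{i_k}=\hat y_{i_k}$.

For bounded $x$, the vector $Ux-\hat U\Gamma x$ is a bounded combination of the chosen columns of $E$. Therefore
$$\operatorname{avg}_{i\in I_1}\psi(y_i'x-\hat y_i'\Gamma x)^2\le C\eta^2.\tag{7}$$
The analogous bound holds for $\Lambda$. For bounded $x$ and $y$, the number $y'x-(\Lambda y)'\Gamma x$ is a bounded combination of the $K^2$ entries $E_{i_kj_l}$, so it is negligible.

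*Step 4: the remaining nodes.* For $j\in J_2$, the data $Y(I_1,j)$ are independent of the first selection. By (7), the grid point nearest to $\Gamma x_j$ has average squared Hellinger error $O(\eta^2)$. By Lemma 2, so does $\hat x_j$, with probability at least $1-n^{-2}$. The triangle inequality and $h(\hat q,f)\le C\eta$ give
$$\int[\xi\hat U(\hat x_j-\Gamma x_j)]^2d\mu\le C\eta^2.$$
Applying (3) for $|\xi|\le n^3$ shows that $\|\hat x_j-\Gamma x_j\|$ is negligible. Likewise $\|\hat y_i-\Lambda y_i\|$ is negligible for $i\in I_2$. A union bound and the last assertion of Step 3 show that $y_i'x_j-\hat y_i'\hat x_j$ is negligible, uniformly on $I_2\times J_2$. ∎

### A.4 Accuracy of SR

**Lemma 5.** Under Condition 1, if the weights have bounded fourth moments, SR satisfies $\max_{I_2\times J_2}|\hat\Omega_{ij}-\Omega_{ij}|\le Cn^{-1/2}\log^2n$ whp.

*Proof.* Put $Z=A-\Omega$ and $M=UX'$. Whp $U'U$ and $X'X$ are at least $cnI$. Latała's theorem [21], for independent centered entries with bounded fourth moments, gives $\mathbb E\|Z(I_1,J_1)\|\le C\sqrt n$. Thus $\|\hat M-M\|\le\sqrt n\log n$ whp. Wedin's inequality for matrices of equal rank [22] gives
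$$\|\hat M^+-M^+\|\le2\|\hat M^+\|\,\|M^+\|\,\|\hat M-M\|\le Cn^{-3/2}\log n.$$
By Chebyshev's inequality and a union bound, whp all the vectors $A(i,J_1)$ and $A(I_1,j)$ have squared norm at most $n\log n$. So replacing $\hat M^+$ by $M^+$ changes $\hat\Omega_{ij}$ by at most $Cn^{-1/2}\log^2n$. After this replacement it equals
$$\big(y_i+X^+Z(i,J_1)'\big)'\big(x_j+U^+Z(I_1,j)\big).$$
The entries of $X^+$ and $U^+$ are $O(1/n)$, and whp $\max|Z_{ij}|\le\sqrt n\log n$. Truncation at this level and Bernstein's inequality bound both noise vectors by $Cn^{-1/2}\log^2n$, uniformly. ∎

### A.5 From residuals to the distribution

**Lemma 6.** Let $H$ have density $f$, with $h(f,f_t)\le\epsilon$ for $|t|\le d$. If $\nu$ has mean zero and support in $[-d,d]$, then
$$d_\infty(H*\nu,H)\le4\epsilon^{3/2},\qquad d_W(H*\nu,H)\le2d\epsilon.$$

*Proof.* Put $m_a(x)=H(x+a)-H(x)$ for $|a|\le d$. Total variation is at most $h$, so every interval of length at most $d$ has mass at most $\epsilon$. Apply the Cauchy–Schwarz inequality on the interval between $x$ and $x+a$. For $|t|\le d$ it gives
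$$|m_a(x+t)-m_a(x)|\le\epsilon\big(|m_a(x+t)|^{1/2}+|m_a(x)|^{1/2}\big)\le2\epsilon^{3/2}.$$
By Fubini's theorem, $\int_0^dm_a(x+t)dt=\int_0^am_d(x+t)dt$. Hence $|m_a(x)-a\,m_d(x)/d|\le4\epsilon^{3/2}$. Also
$$\|m_a-af\|_1\le d\sup_{|t|\le d}\|f_t-f\|_1\le2d\epsilon.$$
Finally $H*\nu-H=\int m_{-a}\,\nu(da)$, and terms linear in $a$ integrate to zero. ∎

We now complete the upper bounds. Condition on everything except the $N\asymp n^2$ weights in $I_2\times J_2$. The residuals are $r_e=W_e+E_e$, where the $E_e$ are now fixed. For SR, and for HR with $s=1/n$, we have $\delta=\max|E_e|=\tilde O(n^{-1/2})$.

Let $\nu$ be the empirical law of $E_e-\bar E$. It has mean zero and support in $[-2\delta,2\delta]$. The centered residuals are $W_e+E_e-\bar E-\Delta$. Here $\Delta=O_P(1/n)$ under (A), and $\Delta=O(\delta^2)+O_P(1/n)$ under (M).

The empirical distribution function of the independent variables $W_e+E_e-\bar E$ has mean $G*\nu$. Its expected error is $O(N^{-1/2})$ in $d_\infty$, by symmetrization and the maximal inequality. The same holds in $d_W$, by integrating its standard deviation. So, up to $O_P(1/n)+O(|\Delta|)$, the loss is the distance from $G*\nu$ to $G$. This applies to $d_L$ and $d_W$ on $\mathcal G$, and to $d_\infty$ on $\mathcal G_0$.

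*Proof of Theorem 1(i).* Convolution with $\phi_{1/n}$ moves any law by at most $\log n/n$ in $d_L$ and $d_W$. By Lemma 4, Lemma 6 applies to $f=G*\phi_{1/n}$ with $\epsilon=C\eta$ and $d=2\delta\le C\eta$. Since $\eta=n^{-1/2}\log^3n$, both bounds follow. ∎

*Upper bounds in Theorem 2.* Both $d_L(G*\nu,G)$ and $d_W(G*\nu,G)$ are at most $2\delta$. On $\mathcal G_\beta$, Taylor's formula and the centering of $\nu$ give
$$d_\infty(G*\nu,G)\le C\delta^{\min(1+\beta,2)},\qquad\|g*\nu-g\|_\infty\le C\delta^{\min(\beta,2)}.$$
For densities, convolve $\hat G$ with a bounded, compactly supported kernel of order $\lceil\beta\rceil$ and bandwidth $b=n^{-2/(2\beta+1)}$. Exponential tails convert the uniform bounds into $L^1$ bounds at the cost of a factor $O(\log n)$. The $L^1$ error is therefore
$$\tilde O\big(\delta^{\min(\beta,2)}+|\Delta|^{\min(\beta,1)}+b^\beta+(Nb)^{-1/2}\big).$$
This gives Column III. Taking $E=0$ gives Column I.

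For distribution functions, Column II follows from these bounds, Theorem 1(i) and (1). For densities with $\beta\ge1$, it agrees with Column III. For $\beta<1$, use $\hat q$ with $s=\min(n^{-1},n^{-2/(2\beta+1)})$. Lemma 4 gives
$$\|\hat q-g\|_1\le C\eta+Cs^\beta\log n=\tilde O\big(n^{-1/2}+n^{-2\beta/(2\beta+1)}\big).\qquad\blacksquare$$

## Appendix B. Lower bounds in Theorems 1 and 2

The lower bounds in Column I are the classical ones for $\binom n2$ i.i.d. observations [23]. The normalization of $G$ is preserved by using perturbations orthogonal to $1$ and $x$ under (A), or to $1$ and $e^x$ under (M). These bounds apply to the other columns too.

For the remaining bounds we use Le Cam's method. We pair each of two laws with a prior on the node parameters that satisfies the relevant conditions whp. We show that the two distributions of $A$ are at total variation distance $o(1)$. Every test then has worst-case errors summing to at least $1-o(1)$. Every estimator errs by half the distance between the laws with probability at least $1/2-o(1)$ somewhere in the class.

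Throughout, put
$$\tau=\frac1{\sqrt n\log n},\qquad\Xi=\sqrt n\log^2n.$$
Unless stated otherwise, fix $P=(I+\mathbf 1\mathbf 1')/2$ and any $\Pi$ with $\lambda_K(\Pi'\Pi)\ge n/(2K)$. Draw $\theta_i^0$ independently and uniformly from $[1/2,1]$, and reveal them. Their mean matrix $\Omega^0$ has entries in $[1/8,1]$. Our priors multiply the $\theta_i^0$ by factors that are independent of $\theta^0$ and whp lie in $[1/2,2]$. By Lemma 1, Conditions 1 and 2 then hold whp.

### B.1 Weak oscillations cannot be detected

**Lemma 7.** Let $u(x)=\int e^{\mathrm i\xi x}m(d\xi)$ be real and even, where $m$ has total variation norm at most $1/2$ and is supported in $\Xi\le|\xi|\le2\Xi$. Suppose that
$$\sup_x\int_x^{x+1}\big(\Xi^2u^2+(du/dx)^2\big)\le C.$$
In model (A), let $\theta_i=\theta_i^0(1+z_i)$ with $z_i$ i.i.d. $N(0,\tau^2)$. Then the distributions of $A$ under the noise densities $\phi$ and $g\propto\phi(1+u)$ are at total variation distance $o(1)$, uniformly in $\theta^0$.

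*Proof.* We use the second moment method, as is common for spiked matrices [24]. The normalizing constant of $g$ is $1+O(e^{-n})$ and may be ignored.

*Step 1: linearization.* Both densities have bounded Fisher information. Deleting the terms $\Omega^0_{ij}z_iz_j$ from the mean therefore costs $O(n^2\tau^4)=o(1)$ in expected squared Hellinger distance. We may thus assume that we observe
$$Y=W+Lz,\qquad(Lz)_{ij}=\Omega^0_{ij}(z_i+z_j),\qquad\|L\|^2\le Cn.$$
The likelihood ratio is $\mathbb E[\prod_e(1+u(W_e))\mid Y]$, computed with Gaussian $W$. It suffices to bound its second moment by $1+o(1)$.

*Step 2: a product formula.* Take two conditionally independent copies of $W$ given $Y$, and write them as $S+V$ and $S-V$. Then $S$ and $V$ are independent centered Gaussian vectors with $\mathrm{Cov}(S)=I-\mathrm{Cov}(V)$. Moreover $V=Lv$, where
$$\tfrac14\tau^2I\preceq\mathrm{Cov}(v)=\tfrac12(\tau^{-2}I+L'L)^{-1}\preceq\tfrac12\tau^2I.$$
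Let $V^*$ be an independent copy of $V$. We have
$$\mathbb Ee^{\mathrm i\xi'S}=\mathbb E\prod_ee^{-\xi_e^2/2-\xi_eV_e^*},\qquad e^{-\lambda^2/2-\lambda b}=\int\phi(x-\mathrm ib)e^{\mathrm i\lambda x}dx.$$
Since $m$ has compact support, these identities can be integrated against it. The second moment becomes $\mathbb E\prod_e(1+k(V_e,V_e^*))$, where
$$1+k(a,b)=\int\phi(x-\mathrm ib)\,(1+u(x+a))(1+u(x-a))\,dx.$$

*Step 3: bounds on $k$.* Note that $|\phi(x-\mathrm ib)|=e^{b^2/2}\phi(x)$. For $|b|>1$, this gives $|1+k|\le e^{2b^2}$.

For $|b|\le1$, terms whose frequency in $x$ is at least $\Xi$ in absolute value contribute $O(e^{-n})$. These include the terms linear in $u$, so the Cauchy–Schwarz inequality gives $|k|\le C\Xi^{-2}$. They also include products of two frequencies of the same sign. Hence
$$k(a,b)=\iint_{\xi_1\xi_2<0}e^{\mathrm i(\xi_1-\xi_2)a}\,e^{-(\xi_1+\xi_2)^2/2-(\xi_1+\xi_2)b}\,m(d\xi_1)m(d\xi_2)+O(e^{-n}).\tag{8}$$
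In this integral, $|\xi_1-\xi_2|\ge2\Xi$.

The whole product has modulus at most $\exp(n+2\|V^*\|^2)$. We also have $\mathbb Ee^{4\|V^*\|^2}\le e^n$ and $\mathbb P(\|V^*\|_\infty>1)\le e^{-cn\log^2n}$. By the Cauchy–Schwarz inequality, the event $\|V^*\|_\infty>1$ contributes $o(1)$.

*Step 4: degeneracy.* Fix $V^*$ with $\|V^*\|_\infty\le1$. Write $v=w+\tilde w$, where $w$ has i.i.d. $N(0,\tau^2/4)$ entries and is independent of $\tilde w$. Condition on $\tilde w$. Since $|1+k|\le\exp(\mathrm{Re}\,k+|k|^2/2)$ and $\sum_e|k|^2=o(1)$, it remains to bound
$$\mathbb E\exp\sum_{i<j}Q_{ij}(w_i,w_j),\qquad Q_{ij}=\mathrm{Re}\,k(V_{ij},V_{ij}^*).$$
By (8) and $\tau\Xi=\log n$, averaging $Q_{ij}$ over either argument gives $O(e^{-c\log^2n})$, uniformly. At a total cost of $o(1)$ in the exponent, we may center the kernels so that both averages vanish. They remain bounded by $q=C\Xi^{-2}=o(1/n)$.

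We finish by decoupling. A uniformly random cut separates each pair with probability $1/2$. By Jensen's inequality it suffices to bound $\mathbb E\exp(2\sum_{i\in I}T_i)$ for each fixed $I$, where $T_i=\sum_{j\notin I}Q_{ij}$. Given $(w_j)_{j\notin I}$, the $T_i$ are independent, centered and bounded by $1/2$. Write $\mathbb E_i$ for the average over $w_i$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and then Jensen's inequality,
$$\mathbb Ee^{2\sum_iT_i}\le\mathbb Ee^{4\sum_i\mathbb E_iT_i^2}\le\max_i\mathbb Ee^{4nT_i^2}\le(1-8n^2q^2)^{-1/2}=1+o(1).$$
The last inequality holds because, given $w_i$, the variable $T_i$ is sub-Gaussian with variance proxy $nq^2$. ∎

Let $u_0$ be the Fourier transform of a smooth even probability density supported in $1\le|\xi|\le2$. Take
$$u(x)=\Xi^{-\max(\beta,1/2)}u_0(\Xi x).$$
Lemma 7 applies and the perturbed law is in $\mathcal G_\beta$. Since $u_0\ge1/2$ on $[0,1/2]$, its Kolmogorov distance from $N(0,1)$ is at least $c\,\Xi^{-1-\max(\beta,1/2)}$. With $\beta=0$ and (1), this proves Theorem 1(ii).

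Next take $u(x)=\Xi^{-\max(\beta,1)}\cos(\Xi x)$. Lemma 7 applies again, the law is in $\mathcal G_\beta$, and $\|g-\phi\|_1\ge c\,\Xi^{-\max(\beta,1)}$. Together with Column I, these bounds prove Column II.

### B.2 The phase of a strong oscillation can be hidden

Put $d=2\pi/\Xi$. Let $\pi_t$ be the law on $(t+d\mathbb Z)^n$ with weights proportional to $e^{-\|z\|^2/(2\tau^2)}$. Under it, $\|z\|_\infty=o(1)$ whp. The next lemma is a form of the smoothing property of lattice Gaussians [25].

**Lemma 8.** For a set $\mathcal E$ of pairs, let $p_t(Y)=\int\prod_{ij\in\mathcal E}\phi(Y_{ij}-z_i-z_j)\,d\pi_t(z)$. Then $p_t(Y)/p_0(Y)=1+o(1)$, uniformly in $t$, $Y$ and $\mathcal E$.

*Proof.* As a function of $z$, the summand is a multiple of a Gaussian density with precision matrix $R\preceq(\tau^{-2}+2n)I\preceq2\tau^{-2}I$. By Poisson summation, $d^n$ times its lattice sum equals its integral, with relative error at most
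$$\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-\Xi^2k'R^{-1}k/2}\le\Big(\sum_{l\in\mathbb Z}e^{-l^2\log^2n/4}\Big)^n-1=o(1).$$
The integral does not depend on $t$. The same argument applies to the normalizer of $\pi_t$. ∎

Let $g_\pm(x)\propto\phi(x)(1\pm a\cos\Xi x)$, with $a=\Xi^{-\beta}/2$. Consider $Y_{ij}=z_i+z_j+W_{ij}$. Pair $g_+$ with $z\sim\pi_0$, and $g_-$ with $z\sim\pi_{d/4}$. Modulo $2\pi$, the number $\Xi(z_i+z_j)$ is $0$ in the first case and $\pi$ in the second. Up to factors $1+o(1)$, the two densities of $Y$ are therefore
$$p_0(Y)\prod_e(1+a\cos\Xi Y_e)\qquad\text{and}\qquad p_{d/4}(Y)\prod_e(1+a\cos\Xi Y_e).$$
By Lemma 8 they are at total variation distance $o(1)$. On the other hand, $\|g_+-g_-\|_1\ge ca$. Integration by parts shows that the distribution functions differ by $2a\phi(x)\sin(\Xi x)/\Xi+O(a\Xi^{-2})$. So $d_\infty$, $d_L$ and $d_W$ are all at least $ca/\Xi$.

These separations, with $\beta=0$ for the class $\mathcal G$, give Column III once the experiment is placed inside each model.

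*Model (M).* Put $\mu_\pm=\log\int e^xg_\pm=1/2+O(e^{-n})$. Use the noise $W-\mu_\pm$ and set $\theta_i=\theta_i^0e^{z_i+\mu_\pm/2}$. Then $\log(A_{ij}/\Omega^0_{ij})=Y_{ij}$. The separations change by an exponentially small amount.

*Model (A) without Condition 2, for $K\ge2$.* Take $P=2\mathbf 1\mathbf 1'-I$, so that $P^{-1}=\frac2{2K-1}\mathbf 1\mathbf 1'-I$. The form $b'P^{-1}b$ is positive at $\mathbf 1$ and negative at a coordinate vector. It therefore vanishes at some $b$ with positive entries.

Choose a well-conditioned $\Pi$ with one pure node per community and all entries of the other rows at least $1/(2K)$. Scale its rows to vectors $x_i^0$ with $b'x_i^0=1$. For $x_i=x_i^0+z_iP^{-1}b$,
$$x_i'Px_j=(x_i^0)'Px_j^0+z_i+z_j.$$
This is again a WDCMM mean. Indeed, let $T=I+o(1)$ have as columns the vectors $x_i/\sqrt{x_i'Px_i}$ of the $K$ originally pure nodes. The vectors $T^{-1}x_i$ are nonnegative and those nodes are pure. The matrix $T'PT$ has unit diagonal, and Condition 1 holds. This completes the proof of Theorem 2. ∎

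## Appendix C. Proof of Theorem 3

*Upper bound.* Compute $\hat\Omega$ by Step 1 of SR, and put $b=\max(n^{-2/(2\alpha+1)},n^{-1/2}\log^3n)$. Let $S_\pm$ be the pairs in $I_2\times J_2$ with $\pm(\hat\Omega_{ij}-\omega_0)\in[b,4b]$. By Lemma 5, whp these sets contain all pairs in the block with $\pm(\Omega_{ij}-\omega_0)\in[2b,3b]$.

Among any $m$ fixed pairs, the number falling in the block has mean $m/8$ and variance $O(nm)$. Condition 3 therefore gives $|S_\pm|\ge cbn^2$ whp.

Condition on $\hat\Omega$. The empirical distribution functions and the means of the weights on $S_\pm$ are within $O_P(1/(n\sqrt b))=o_P(b)$ of their expectations. The two means thus lie on opposite sides of $\omega_0$ whp. Return the mixture of the two empirical laws that has mean $\omega_0$.

For the means $\omega$ that occur, uniformly in $y$,
$$F_\omega(y)=F_{\omega_0}(y)+D(y)(\omega-\omega_0)+O(b^\alpha),$$
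where $|D|\le B$, and $D=0$ if $\alpha\le1$. The choice of mixture makes the linear term average to $O_P(1/(n\sqrt b))$. The error is $O_P(b^\alpha+1/(n\sqrt b))$, as required.

*Lower bound.* For a function $t$ with $|t|\le1/2$, define $F^t_\omega$ for $\omega>0$ as follows. With probability $1/2$ the weight is $2+2\omega e^{Z-1/2}$, where $Z\sim N(0,1)$. Otherwise it is $-1$, $-2$ or $-3$, with conditional probabilities
$$\frac{1+t(\omega)}3,\qquad\frac{1-2t(\omega)}3,\qquad\frac{1+t(\omega)}3.$$
The mean is $\omega$. On $[\omega_0/4,4\omega_0]$, the family is in $\mathcal H_\alpha$ whenever $t$ has bounded Hölder norm.

Multiply the $\theta_i^0$ of Appendix B by $\sqrt{2\omega_0}$, and set $\theta_i=\theta_i^0e^{z_i}$. By Chernoff's bound, whp every interval of length $\ell\ge cn^{-1/2}$ near $\sqrt{\omega_0}$ contains at least $c\ell n$ of the $\theta_i$. This implies Condition 3.

Pair $t_\pm(\omega)=\pm\Xi^{-\alpha}\cos(\Xi\log(\omega/\omega_0))$ with $z\sim\pi_0$ and $z\sim\pi_{d/4}$ respectively. In both cases $t_\pm(\Omega_{ij})=t_+(\Omega^0_{ij})$. So the positions and values of the negative weights have the same law and are independent of $z$. The positive weights amount to observing $z_i+z_j+Z_{ij}$ on the remaining pairs. By Lemma 8 the total variation distance is $o(1)$, while the two laws at $\omega_0$ differ by $c\,\Xi^{-\alpha}$ in $d_\infty$.

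Finally, put $b=n^{-2/(2\alpha+1)}$. By Markov's inequality, we can fix a design satisfying Conditions 1 and 3 with $O(bn^2)$ means within $b$ of $\omega_0$. Compare $t=0$ with a smooth bump at $\omega_0$ of width $b$ and height $cb^\alpha$. The Kullback–Leibler divergence is $O(c^2n^2b^{2\alpha+1})=O(c^2)$. For small $c$, Le Cam's method gives the lower bound $n^{-2\alpha/(2\alpha+1)}$. ∎
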